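# THE SHARP DIMENSION THRESHOLD FOR THE ORACLE PROPERTY OF SCAD-PENALIZED MAXIMUM LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how many parameters the smoothly clipped absolute deviation (SCAD) penalized likelihood can accommodate when the first three derivatives of the log-likelihood have $2k$ moments. With sample size $n$, dimension $p$ and tuning parameter $\lambda$, Kwon and Kim (2012) proved that the oracle maximum likelihood estimator (MLE) is asymptotically a local maximizer if $p=o(n^k\lambda^{2k})$. First, we prove that $p=o\{n^{4k-1}\lambda^{4k}/(\log n)^{2k}\}$ suffices under the same moment conditions, and that this rate cannot be improved, even in its logarithmic factor. Second, under an identifiability condition and a moment bound on the diagonal of the Hessian, we prove that the oracle MLE is asymptotically the unique global maximizer over a large cube, up to the same threshold. This result allows $p\gg n$ and needs neither concavity nor a sparsity constraint.

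*Key words and phrases:* Global optimality, heavy tails, high dimension, likelihood ratio, oracle property, SCAD, sharp threshold.

## 1. Introduction

Penalized likelihood selects variables and estimates their coefficients in one step. The SCAD penalty of Fan and Li (2001) leaves large coefficients unshrunk. The penalized estimator can therefore coincide with the oracle MLE, which is computed as if the relevant parameters were known. A basic question is how large the dimension $p$ can be before this coincidence fails.

For general likelihoods, Fan and Li (2001) treated fixed $p$, and Fan and Peng (2004) treated slowly growing $p$. Kwon and Kim (2012), extending the least squares theory of Kim, Choi, and Oh (2008), allowed $p>n$. Assuming $2k$ moments for the derivatives of the log-likelihood, they obtained local optimality of the oracle MLE for $p=o(n^k\lambda^{2k})$. They obtained global optimality for strictly concave log-likelihoods with $p\le n$. Under light tails, exponential dimensions are possible; see Fan and Lv (2011), Fan, Xue, and Zou (2014), and Wang, Liu, and Zhang (2014). Under polynomial tails, inequalities of the type of Fuk and Nagaev (1971) improve on Markov's inequality; see Wu and Wu (2016) and Kuchibhotla and Chakrabortty (2022) for the LASSO. Applied to scores with $2k$ moments, these inequalities reach $p=o(n^{2k-1}\lambda^{2k})$.

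Global optimality with $p>n$ was studied for least squares by Kim and Kwon (2012) and Zhang and Zhang (2012), and over sparse subspaces of generalized linear models by Fan and Lv (2011). Loh and Wainwright (2017) proved uniqueness of the stationary point under restricted strong convexity, strict dual feasibility and an $\ell_1$ side constraint. Shen, Pan, and Zhu (2012) treated general likelihoods under Hellinger separation, but for the $L_0$ penalty and its truncated $L_1$ surrogate.

In this paper, we show that the exact threshold under the moment conditions of Kwon and Kim (2012) is
$$p^*(\lambda)=\frac{n^{4k-1}\lambda^{4k}}{(\log n)^{2k}}. \tag{1.1}$$
The oracle MLE is asymptotically a local maximizer when $p=o(p^*(\lambda))$. Beyond this range, there is a model with signals of order $\lambda$ in which no choice of the tuning parameter works. We also prove global optimality up to the same threshold without concavity. For $\lambda$ of order $\sqrt{\log n/n}$, the admissible dimension rises from $(\log n)^k$ to $n^{2k-1}$.

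The gain comes from the fact that a likelihood ratio has mean at most one. A log-likelihood that rises steeply at the true parameter must soon turn down, so a large score forces a curvature of about its square. The score thus behaves as if it had nearly $4k$ moments. The main difficulty is to use this fact at a data-dependent point of growing dimension. For the local result, we combine a leave-one-out argument, as in Bousquet and Elisseeff (2002) and El Karoui et al. (2013), with a Landau-type interpolation inequality. For the global result, we use Hellinger bounds on likelihood ratios (Wong and Shen (1995)). We also use the randomized rounding by which Barron et al. (2008) and Chatterjee and Barron (2014) obtained risk bounds for $\ell_1$ penalties. Further arguments are needed to pass from such bounds to exact equality with the oracle MLE.

Section 2 reviews the estimator. Section 3 gives the local result and its converse, and Section 4 gives the global result. Section 5 contains examples and Section 6 concluding remarks. The proofs are in the Appendix.

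## 2. Review of SCAD-penalized Likelihood

Let $f(\cdot,\theta)$, $\theta\in\Theta$, be probability densities, where $\Theta\subset\mathbb R^p$ is open. Let $z_1,\dots,z_n$ be independent with density $f(\cdot,\theta^*)$. The model and all parameters may depend on $n$, but we suppress this index. Put $\ell_i(\theta)=\log f(z_i,\theta)$ and $L=\sum_i\ell_i$. The penalized log-likelihood is
$$Q(\theta)=L(\theta)-nJ(\theta),\qquad J(\theta)=\sum_jJ_\lambda(|\theta_j|). \tag{2.1}$$
Here $J_\lambda(0)=0$ and, for a fixed $a>2$,
$$J_\lambda'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\},\qquad t>0.$$
Thus $J_\lambda$ is nondecreasing and concave on $[0,\infty)$. It equals $\lambda t$ for $t\le\lambda$ and $(a+1)\lambda^2/2$ for $t\ge a\lambda$. We also apply $J$ to subvectors.

Suppose that exactly the first $q$ entries of $\theta^*$ are nonzero, $1\le q<p$, and let $\beta=\min_{l\le q}|\theta_l^*|$. As in Kwon and Kim (2012), the oracle MLE $\hat\theta^o$ is a local maximizer of $L$ under $\theta_{q+1}=\dots=\theta_p=0$ that satisfies $\|\hat\theta^o-\theta^*\|=O_p(\sqrt{q/n})$. Its asymptotic existence and uniqueness are part of Lemma A.3.

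## 3. Local Optimality of Oracle MLE

Write $s_{ij}=\partial_j\ell_i(\theta^*)$, $h_{ijl}=\partial_j\partial_l\ell_i(\theta^*)$, and $I=(Es_{1j}s_{1l})_{j,l\le p}$. Below, $M_1,M_2,\dots$ are positive constants.

*Condition* **A1′.** $q^4/n\to0$.

*Condition* **A2.** $Es_{1j}=0$ and $Eh_{1jl}=-I_{jl}$ for all $j,l\le p$.

*Condition* **A3.** The eigenvalues of the leading $q\times q$ block $I_{11}$ of $I$ lie in $[M_1,M_2]$.

*Condition* **A4.** The set $B=\{\theta:\|\theta-\theta^*\|_1<n^{-1/5}\}$ lies in $\Theta$. Almost surely, $\ell_i$ is three times differentiable on $B$, with $|\partial_j\partial_l\partial_r\ell_i(\theta)|\le U_{ijlr}=U_{jlr}(z_i)$ there.

*Condition* **A5.** For a fixed real $k\ge1$, the moments $E|s_{1j}|^{2k}$, $E|h_{1jl}|^{2k}$ and $EU_{1jlr}^{2k}$ are at most $M_3$ for all $j,l,r\le p$.

**Remark 1.** Conditions A2–A5 are those of Kwon and Kim (2012). They state A4 on an unspecified, sufficiently large neighborhood of $\theta^*$, which we make precise as the shrinking ball $B$. Condition A1′ replaces their A1, which requires $q=O(n^{c_1})$ and $\beta\gtrsim n^{-(1-c_2)/2}$ with $0<5c_1<c_2\le1$.

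Let $\mathcal A(\lambda)$ be the set of local maximizers of (2.1).

**Theorem 1.** *Assume A1′ and A2–A5. There is a constant $C_0$, depending only on $k,M_1,M_2,M_3$, such that*
$$\mathrm{pr}\big(\hat\theta^o\text{ is a strict local maximizer of }Q\big)\to1$$
*provided that $\lambda=O(1)$, $(a+1)\lambda\le\beta$, $n\lambda^2\ge C_0\log p$, $\sqrt n+q^{5/2}=o(n\lambda)$, and*
$$p/p^*(\lambda)\to0. \tag{3.1}$$

Theorem 1 of Kwon and Kim (2012) is a special case. Their assumptions give $\lambda=o(\min(\beta,1))$, $q^5=o(n)$ and $n\lambda^2/p^{1/k}\to\infty$. These imply all the requirements above, since
$$\frac{p^*(\lambda)}{n^k\lambda^{2k}}=\frac{n^{2k-1}(n\lambda^2)^k}{(\log n)^{2k}}\to\infty.$$

For signals of order $n^{-(1-c_2)/2}$, we may take $\lambda=\beta/(a+1)$. The restriction $c_1<c_2/5$ then relaxes to $c_1<\min\{1/4,(1+c_2)/5\}$. Table 1 compares the dimensions. Its middle row is a benchmark: the range in which the Fuk–Nagaev inequality controls the scores at $\theta^*$ through their $2k$ moments alone.

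**Table 1.** The dimension $p$ must be of smaller order than the entry.

| | General $\lambda$ | $\beta\asymp n^{-(1-c_2)/2}$ | $\lambda=C\sqrt{\log n/n}$, $C$ large |
|---|---|---|---|
| Kwon and Kim (2012) | $n^k\lambda^{2k}$ | $n^{k(c_2-c_1)}$ | $(\log n)^k$ |
| Fuk–Nagaev benchmark | $n^{2k-1}\lambda^{2k}$ | $n^{k(1+c_2)-1}$ | $n^{k-1}(\log n)^k$ |
| Theorem 1 | $n^{4k-1}\lambda^{4k}/(\log n)^{2k}$ | $n^{2k(1+c_2)-1}/(\log n)^{2k}$ | $n^{2k-1}$ |

The next theorem shows that (3.1) cannot be weakened, even if $\lambda$ is chosen after seeing the data.

**Theorem 2.** *Let $k\ge1$, $1\le q<p$, $q^4/n\to0$, $\beta=O(1)$ and $n\beta^2\to\infty$. For all large $n$, there is a model with $\theta_1^*=\dots=\theta_q^*=\beta$ that satisfies A2–A5 and Condition A6′ below, with constants depending only on $k$, such that*
$$\mathrm{pr}\big(\hat\theta^o\in\mathcal A(\lambda)\text{ for some }\lambda>0\big)\le\exp\Big\{-\frac{p}{4^kp^*(\beta)}\Big\}+o(1).$$

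Taking $\lambda=\beta/(a+1)$ in Theorem 1 gives the following characterization.

**Corollary 1.** *Let $q^4/n\to0$, $\beta=O(1)$, $n\beta^2/\log p\to\infty$ and $q^{5/2}=o(n\beta)$. Every sequence of models with these $q,p,\beta$ that satisfies A2–A5 admits a tuning sequence with $\mathrm{pr}(\hat\theta^o\in\mathcal A(\lambda))\to1$ if and only if $p=o(p^*(\beta))$.*

## 4. Global Optimality of Oracle MLE without Concavity

The function $Q$ may have many local maximizers. To single out $\hat\theta^o$, Kwon and Kim (2012) assume in their Condition A6 that $L/n$ is uniformly strongly concave on a convex set containing $\hat\theta^o$. In generalized linear models this forces $p\le n$. We use the following condition instead.

*Condition* **A6′.** There is a cube $\Omega=[-b,b]^p\subset\Theta$, with $1+\|\theta^*\|_\infty\le b\le n^{M_4}$, that has two properties.

(i) Almost surely, $\ell_i$ is twice differentiable on $\Omega$ and $-\partial_j^2\ell_i(\theta)\le V_j(z_i)$ there. Here $V_j\ge0$ and $EV_j(z_1)^{2k}\le M_5$ for all $j\le p$.

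(ii) For a constant $\kappa>0$ and every $\theta\in\Omega$ with at most $n$ nonzero entries,
$$\mathcal H(\theta):=1-\int\sqrt{f(z,\theta)f(z,\theta^*)}\,dz\ \ge\ \kappa\min\{\|\theta-\theta^*\|^2,1\}.$$

The integral is taken with respect to the dominating measure. Part (i) bounds the downward curvature from above, so it asks for no concavity. Part (ii) is identifiability in Hellinger distance and involves no sample quantity.

**Theorem 3.** *Assume A2–A5, A6′ and $q^5/n\to0$. There is a constant $C_0$, depending only on $a$, $k$ and the constants in these conditions, such that*
$$\mathrm{pr}\big(\hat\theta^o\text{ is the unique maximizer of }Q\text{ on }\Omega\big)\to1$$
*provided that $q\lambda^2\to0$, $C_0\lambda\le\beta$, $n\lambda^2\ge C_0\log n$ and $p/p^*(\lambda)\to0$.*

By Theorem 2 with $\beta=C_0\lambda$, the condition on $p$ is again sharp. In particular, signals of size $C\sqrt{\log n/n}$ suffice for global optimality when $p=o(n^{2k-1})$, with no factor of $\sqrt q$.

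**Remark 2.** Conditions A6 and A6′ are different assumptions, so Theorem 3 does not contain Theorem 2 of Kwon and Kim (2012). That theorem can also be strengthened. Under A6, the hypotheses of Theorem 1 and $C_0\lambda\le\beta$, with $C_0$ large, $\hat\theta^o$ is asymptotically the unique maximizer on the convex set of A6. The proof is at the end of the Appendix.

## 5. Examples

### 5.1. Regression with a nonconcave likelihood

Let $y=x^T\theta^*+e$, where $e$ is independent of $x$ and has a fixed Student $t$ density $g$, possibly Cauchy. Assume that $\max_jE|x_j|^{6k}$ is bounded and that the second moment matrix of $(x_1,\dots,x_q)$ has bounded eigenvalues. Assume also that $\mathrm{pr}(|x^Tv|\ge c\|v\|)\ge c$ for all $v$ and some $c>0$.

The first three derivatives of $\log g$ are bounded. Hence A2–A5 and A6′(i) hold with $U_{jlr}=C|x_jx_lx_r|$ and $V_j=Cx_j^2$. The function $\mathcal H_0(w)=1-\int\sqrt{g(y-w)g(y)}\,dy$ is continuous, positive for $w\ne0$, of exact order $w^2$ at zero, and tends to one at infinity. Thus $\mathcal H_0(w)\ge c'\min(w^2,1)$, and $\mathcal H(\theta)=E\mathcal H_0(x^T(\theta-\theta^*))$ satisfies A6′(ii). Theorem 3 therefore applies on cubes of polynomial size, although the likelihood is not concave and the covariates may have only polynomial tails.

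### 5.2. A model attaining the threshold

Put $\sigma=n\beta$, $H=2\sigma^2/\log n$, $\pi_0=H^{-2k}$, and
$$\pi(t)=\pi_0\exp(\sigma t-Ht^2/2). \tag{5.1}$$
One observation consists of the independent variables
$$y_j\sim N(\theta_j,1)\quad(j\le p),\qquad \xi_j\sim\text{Bernoulli}(\pi(\theta_j))\quad(q<j\le p).$$
A single rare outcome $\xi_j=1$ adds about $n\beta$ to the score of an irrelevant parameter. Such outcomes begin to appear in the sample when $p$ is of order $p^*(\beta)$. This is the model used for Theorem 2.

## 6. Concluding Remarks

The threshold (1.1) is exact for the class of models defined by A2–A5. Particular models, such as those with light tails, allow larger $p$. We do not claim that our conditions on $q$ are optimal, and Theorem 3 does not supply an algorithm.

The proofs use the fact that each $f(\cdot,\theta)$ integrates to one and that the model is correctly specified. They do not cover general M-estimators, such as least squares with non-Gaussian errors.

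## Appendix

We write "whp" for "with probability tending to one". The letter $C$ denotes constants that depend on neither $n$ nor $C_0$. Inequalities are meant for large $n$. Write $\theta=(\alpha,\gamma)$ with $\alpha\in\mathbb R^q$, and partition $I$ accordingly. We identify $\delta\in\mathbb R^q$ with $(\delta,0)$, and $\nabla_1$ differentiates with respect to $\alpha$. Put $\hat\theta^o=(\hat\alpha,0)$ and $\hat\delta=\hat\alpha-\alpha^*$.

Lemmas A.3–A.5 assume the hypotheses of Theorem 1. These give $p\le n^{4k}$ and allow us to choose sequences $K$ and $d$ with
$$(np)^{1/(2k)}+\frac n{\log n}=o(K),\quad K\log n=o(n^2\lambda^2),\quad q+\log n=o(d),\quad d^4=o(n). \tag{A.1}$$
Let $R=\sqrt{d/n}$ and $D=\{\delta\in\mathbb R^q:\|\delta\|\le R\}$. Every point at which A4 is used is within $\ell_1$-distance $o(n^{-1/5})$ of $\theta^*$, unless it is explicitly assumed to lie in $B$.

**Lemma A.1.** *(i) Let $\mathcal E\subset\{1,\dots,n\}$ be fixed, and let $\theta\in\Theta$ be fixed or a function of $(z_i)_{i\notin\mathcal E}$. Then*
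$$\mathrm{pr}\Big(\sum_{i\in\mathcal E}\{\ell_i(\theta)-\ell_i(\theta^*)\}>u\Big)\le e^{-u}.$$
*(ii) If $\varphi''\ge-H$ on $[-t,t]$, then $|\varphi'(0)|\le\max_\pm\{\varphi(\pm t)-\varphi(0)\}/t+Ht/2$.*

**Proof of Lemma A.1.** Given $(z_i)_{i\notin\mathcal E}$, the likelihood ratio has mean at most one, so (i) is Markov's inequality. Part (ii) follows from $\varphi(\pm t)\ge\varphi(0)\pm t\varphi'(0)-Ht^2/2$. ∎

**Lemma A.2.** *Fix $A>0$. Let $\mathcal F$ be a family of at most $n^A$ functions with $EX(z_1)^2\le A$ for $X\in\mathcal F$. There is $C=C(A)$ such that, whp, the following hold for all $X\in\mathcal F$.*

*(i) At most $C$ indices $i$ have $|X(z_i)|>n^{11/20}$.*

*(ii) For every set $\mathcal E$ with $|\mathcal E|\le An^{1/5}$,*
$$\Big|\sum_{i\notin\mathcal E}X(z_i)-nEX(z_1)\Big|\le C\Big(n^{3/4}+\max_{i\notin\mathcal E}|X(z_i)|\Big).$$

**Proof of Lemma A.2.** Put $N=n^{11/20}$. The probability of $r$ or more exceedances is at most $(nA/N^2)^r=(An^{-1/10})^r$. A large fixed $r$ and a union bound give (i).

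Let $\bar X=X1\{|X|\le N\}$. By Bernstein's inequality, $|\sum_i\bar X(z_i)-nE\bar X|\le n^{3/4}$ except with probability $2\exp(-n^{1/5}/C)$. Also $n|E(X-\bar X)|\le nA/N$ and $\sum_{i\in\mathcal E}|\bar X(z_i)|\le An^{3/4}$. By (i), at most $C$ of the terms $(X-\bar X)(z_i)$ are nonzero. This proves (ii). ∎

For $j\le p$, define
$$W_{ij}=|h_{ijj}|+U_{ijjj}+\Big(\frac1q\sum_{l\le q}U_{ijjl}^2\Big)^{1/2}+\Big(\frac1q\sum_{l\le q}U_{ijll}^2\Big)^{1/2}+\Big(\frac1{q^2}\sum_{l,r\le q}U_{ijlr}^2\Big)^{1/2}.$$
Jensen's inequality gives $EW_{ij}^{2k}\le C$. Since $np/K^{2k}\to0$, Markov's inequality and Lemma A.2 give, whp,
$$\max_{i,j}W_{ij}\le K,\qquad\max_j\sum_iW_{ij}\le C(n+K). \tag{A.2}$$
Since $\sqrt qR\to0$, Condition A4 and the Cauchy–Schwarz inequality give
$$|\partial_j^2\ell_i(\theta^*+\delta+te_j)|\le W_{ij}\qquad(\delta\in2D,\ |t|\le n^{-1/5}/2), \tag{A.3}$$
where $e_j$ is the $j$th unit vector. Apply Lemma A.1 to each observation at $\theta^*\pm te_j$, with $t=n^{-1/4}\sqrt{\log n}$ and $u=C\log n$. This shows that, whp, for all $i$ and $j$,
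$$|s_{ij}|\le C\sqrt{\log n}\,\big(n^{1/4}+n^{-1/4}W_{ij}\big). \tag{A.4}$$

**Lemma A.3.** *(i) Uniformly in $\delta\in2D$ and $i\le n$,*
$$\|\nabla_1^2L(\theta^*+\delta)+nI_{11}\|=o_p(n),\qquad\|\nabla_1^2\ell_i(\theta^*+\delta)\|=O_p(q\sqrt n)=o_p(n).$$
*Whp, the oracle MLE exists, and $\hat\delta$ is the unique maximizer of $L(\theta^*+\cdot)$ on $D$ and is interior to $D$.*

*(ii) Let $\Gamma=\max_i\sup_{\delta\in2D}\|\nabla_1\ell_i(\theta^*+\delta)\|$. Then $\Gamma=O_p(n^{1/4}\sqrt{q\log n})$ and $\Gamma R=o_p(\log n)$.*

*(iii) With $\varepsilon=C/\sqrt{C_0}$, whp,*
$$n\|\hat\delta\|_\infty+\max_{j>q}\Big\{n|(I\hat\delta)_j|+\Big|\sum_is_{ij}\Big|\Big\}\le\varepsilon n\lambda.$$

**Proof of Lemma A.3.** (i) Put
$$Z_i=q^{-1}\Big(\sum_{j,l\le q}h_{ijl}^2\Big)^{1/2}+q^{-3/2}\Big(\sum_{j,l,r\le q}U_{ijlr}^2\Big)^{1/2}.$$
Then $EZ_i^2\le C$, so $\max_iZ_i=O_p(\sqrt n)$ and $\sum_iZ_i=O_p(n)$. On $2D$ we have $\|\nabla_1^2\ell_i(\theta^*+\delta)\|\le qZ_i$. By A2 and a variance bound at $\delta=0$, we also have, uniformly on $2D$,
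$$\|\nabla_1^2L(\theta^*+\delta)+nI_{11}\|\le O_p(q\sqrt n)+O_p(nq^{3/2})\|\delta\|. \tag{A.5}$$
This is $o_p(n)$ because $q^{3/2}R\le d^2/\sqrt n\to0$.

Hence, whp, $L$ and all the functions $L-\ell_i$ are strongly concave on $\theta^*+2D$ with modulus $nM_1/2$. Since $\|\nabla_1L(\theta^*)\|=O_p(\sqrt{nq})$, the maximizer on $D$ has norm $O_p(\sqrt{q/n})=o_p(R)$. It is therefore interior, and it is the only stationary point in $D$.

(ii) We have $\sum_i\sum_{l\le q}W_{il}^2=O_p(nq)$. So (A.4) gives $\max_i\|\nabla_1\ell_i(\theta^*)\|=O_p(n^{1/4}\sqrt{q\log n})$. Moving within $2D$ adds $O_p(q\sqrt nR)=o_p(n^{1/4}\sqrt q)$. Finally, $\Gamma R=O_p(n^{-1/4}d\sqrt{\log n})=o_p(\log n)$.

(iii) Let $u=\log p+\min(\log n,n\lambda^2/C_0)$. Then $pe^{-u}\to0$, $u\le C\log n$ and $u\le2n\lambda^2/C_0$. Apply Lemma A.1 to $L(\theta^*\pm te_j)$ with $t=\sqrt{u/(n+K)}$. By (A.2) and (A.3), whp,
$$\max_j\Big|\sum_is_{ij}\Big|\le C\sqrt{u(n+K)}\le C\sqrt{nu}+o(n\lambda).$$

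The score equation and (A.5) give
$$n\hat\delta=I_{11}^{-1}\{\nabla_1L(\theta^*)+\rho\},\qquad\|\rho\|=O_p(q^{5/2})=o_p(n\lambda).$$
Define $v_l=I_{11}^{-1}e_l$ for $l\le q$ and $v_j=I_{11}^{-1}(I_{lj})_{l\le q}$ for $j>q$. These vectors have bounded norms. For $j>q$, this is because $I$ is positive semidefinite, so that $M_1\|v_j\|^2\le v_j^TI_{11}v_j\le I_{jj}\le C$.

Apply Lemma A.1 to $L$ along each nonzero $v_j$, normalized to unit length, with $t=\sqrt{u/n}\le R$ and $H=2M_2n$. Whp, $\max_{j\le p}|v_j^T\nabla_1L(\theta^*)|\le C\sqrt{nu}$. Each of $n\hat\delta_l$ and $n(I\hat\delta)_j$ is the inner product of the corresponding $v_l$ or $v_j$ with $\nabla_1L(\theta^*)+\rho$. Since $\sqrt{nu}\le n\lambda\sqrt{2/C_0}$, (iii) follows. ∎

The next lemma shows that no single observation has a large score at the oracle MLE.

**Lemma A.4.** $\max_{i\le n,\,j>q}\{|s_{ij}|+|\partial_j\ell_i(\hat\theta^o)|\}=o_p(n\lambda)$.

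**Proof of Lemma A.4.** Let $\delta^{(i)}$ maximize $(L-\ell_i)(\theta^*+\cdot)$ on $D$ if this function has a negative definite Hessian throughout $D$. Otherwise let $\delta^{(i)}=0$. Then $\delta^{(i)}$ does not depend on $z_i$. Strong concavity and the first-order conditions for $\delta^{(i)}$ and $\hat\delta$ give, whp,
$$\frac{nM_1}2\|\hat\delta-\delta^{(i)}\|^2\le\nabla_1\ell_i(\hat\theta^o)^T(\hat\delta-\delta^{(i)}).$$
Put $\tau=\sqrt{\log n/n}\le R$. By Lemma A.3(ii) and $q=o(n^{1/4})$, whp,
$$\max_i\|\hat\delta-\delta^{(i)}\|\le\frac{2\Gamma}{nM_1}\le\frac\tau{\sqrt q}. \tag{A.6}$$

Consider the $q+2$ points
$$\delta\in\{0,\ \delta^{(i)},\ \delta^{(i)}+\tau e_1,\dots,\delta^{(i)}+\tau e_q\}\subset2D,$$
and let $t=\sqrt{\log n/K}\le n^{-1/2}\log n$. Lemma A.1(i) and a union bound show that, whp, for all $i$, all $j>q$ and all these points,
$$\ell_i(\theta^*+\delta\pm te_j)-\ell_i(\theta^*+\delta)\le C\log n+2\Gamma R\le C\log n.$$
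Write $g(\delta)=\partial_j\ell_i(\theta^*+\delta)$. By Lemma A.1(ii), (A.2) and (A.3), we have $|g|\le\omega:=C\sqrt{K\log n}$ at each of the points. The point $\delta=0$ gives the claim for $s_{ij}$.

Taylor's formula along $e_l$ now gives $|\partial_lg(\delta^{(i)})|\le2\omega/\tau+\tau U_{ijll}/2$. Hence
$$\|\nabla g(\delta^{(i)})\|\le\sqrt q\,(2\omega/\tau+\tau K/2).$$
The Hessian of $g$ has norm at most $qW_{ij}\le qK$ on $D$. Expanding about $\delta^{(i)}$ and using (A.6), we get
$$|g(\hat\delta)|\le\omega+(2\omega+\tau^2K/2)+\tau^2K/2=3\omega+\frac{K\log n}n.$$
This is $o(n\lambda)$ by (A.1) and $\lambda=O(1)$. ∎

For $T\subset\{q+1,\dots,p\}$, put $T^+=T\cup\{1,\dots,q\}$. Define the exceptional observations by
$$\mathcal E_T=\{i:\ |h_{ijl}|>n^{3/4}\text{ or }U_{ijlr}>n\text{ for some }j\in T,\ l,r\in T^+\}.$$

**Lemma A.5.** *Let $1\le\bar m\le q$ and $\bar mq\le n^{2/5}$. Whp, the following hold for all $T$ with $1\le|T|\le\bar m$. First, $|\mathcal E_T|\le C|T|$. Second, for all $j\in T$ and all $\Delta$ supported on $T^+$ with $\theta^*+\Delta\in B$,*
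$$\Big|\sum_{i\notin\mathcal E_T}\{\partial_j\ell_i(\theta^*+\Delta)-s_{ij}\}+n(I\Delta)_j\Big|\le C\big(n^{3/4}\|\Delta\|_1+n\|\Delta\|_1^2\big). \tag{A.7}$$

**Proof of Lemma A.5.** The events $\{i\in\mathcal E_T\}$, $i\le n$, are independent. Each has probability at most
$$C(\bar mqn^{-3/2}+\bar mq^2n^{-2})\le Cn^{-11/10}.$$
Thus $\mathrm{pr}(|\mathcal E_T|\ge x)\le n^{-x/20}$. Take $x=20(4k+1)|T|$. There are at most $n^{4km}$ sets of size $m$, so a union bound proves the first claim.

Since $\bar m\le n^{1/5}$, Lemma A.2(ii) applies with $\mathcal E=\mathcal E_T$. For $j\in T$ and $l,r\in T^+$, it gives
$$\Big|\sum_{i\notin\mathcal E_T}h_{ijl}+nI_{jl}\Big|\le Cn^{3/4},\qquad\sum_{i\notin\mathcal E_T}U_{ijlr}\le Cn.$$
Taylor's formula yields (A.7). ∎

**Proof of Theorem 1.** For $j>q$, write
$$\partial_jL(\hat\theta^o)=\sum_is_{ij}+\sum_{i\in\mathcal E_{\{j\}}}\{\partial_j\ell_i(\hat\theta^o)-s_{ij}\}+\sum_{i\notin\mathcal E_{\{j\}}}\{\partial_j\ell_i(\hat\theta^o)-s_{ij}\}.$$
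Use Lemma A.5 with $\bar m=1$. The second sum has at most $C$ terms, so it is $o_p(n\lambda)$ by Lemma A.4. Since $\|\hat\delta\|_1=O_p(q/\sqrt n)$, the third sum equals
$$-n(I\hat\delta)_j+O_p(qn^{1/4}+q^2)=-n(I\hat\delta)_j+o_p(\sqrt n).$$
These bounds are uniform in $j$. Lemma A.3(iii) then gives, whp,
$$\max_{j>q}|\partial_jL(\hat\theta^o)|\le2\varepsilon n\lambda,\qquad\min_{l\le q}|\hat\alpha_l|\ge\beta-\varepsilon\lambda. \tag{A.8}$$

Choose $C_0$ so that $\varepsilon<1/2$. By continuity, on a small ball about $\hat\theta^o$ we have $|\partial_jL|<n\lambda$ and $|\theta_j|<\lambda$ for $j>q$, and $|\alpha_l|>a\lambda$ for $l\le q$. On this ball, $Q(\alpha,\gamma)<Q(\alpha,0)$ if $\gamma\ne0$. Moreover, by Lemma A.3(i),
$$Q(\alpha,0)-Q(\hat\theta^o)=L(\alpha,0)-L(\hat\theta^o)<0\qquad\text{if }\alpha\ne\hat\alpha.$$
This proves the theorem. ∎

**Proof of Theorem 2.** Use the model of Section 5.2, with $\Theta=\mathbb R^p$ and $b=n$. We have $H\ge\max(\sigma,n/\log n)$ and
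$$\pi(t)=\pi_0n^{1/4}\exp\{-H(t-\sigma/H)^2/2\}.$$
Hence, for $r=0,1,2,3$,
$$\sup_t|\pi^{(r)}(t)|\le Cn^{1/4}H^{r/2-2k}\le Cn^{1/4}H^{-1/2}\to0.$$
The model is therefore well defined, and the first three derivatives of $\log(1-\pi)$ tend to zero uniformly.

The log-likelihood is a sum of functions of single coordinates. Each factor is a Gaussian location family or a smooth Bernoulli family, so A2 holds. The block $I_{11}$ is the identity, so A3 holds. For $j>q$, the score at $\theta^*$ is $y_j+\sigma\xi_j+o(1)$. Uniformly in $\theta$, the second derivative is $-1-H\xi_j+o(1)$ and the third is $o(1)$. Since $E(H\xi_j)^{2k}=1$, Conditions A4, A5 and A6′(i) hold. The Gaussian factors alone give $\mathcal H(\theta)\ge1-\exp(-\|\theta-\theta^*\|^2/8)$, which implies A6′(ii).

Now $n\pi_0=4^{-k}/p^*(\beta)$ and $p^*(\beta)\ge n/(\log n)^2$, so $qn\pi_0\to0$. The probability that all $\xi_{ij}$ vanish is at most
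$$\exp\{-(p-q)n\pi_0\}=\exp\{-4^{-k}p/p^*(\beta)\}+o(1).$$
Otherwise, let $j$ be the first index for which some $\xi_{ij}=1$. This index is independent of the Gaussian variables, and $\sqrt n=o(\sigma)$. Therefore
$$\partial_jL(\hat\theta^o)=\sum_iy_{ij}+\sigma\,\frac{\sum_i\xi_{ij}-n\pi_0}{1-\pi_0}\ge n\beta\{1-o_p(1)\}.$$
Local maximality in this coordinate requires $\lambda\ge\beta\{1-o_p(1)\}$.

On the other hand, $\hat\alpha_1=n^{-1}\sum_iy_{i1}=\beta\{1+o_p(1)\}$ and $\partial_1L(\hat\theta^o)=0$. Local maximality in the first coordinate requires $J_\lambda'(\hat\alpha_1)=0$, that is, $a\lambda\le\beta\{1+o_p(1)\}$. The error terms do not involve $\lambda$, and $a>2$. So, outside an event of probability $o(1)$, no $\lambda$ meets both requirements. ∎

For Theorem 3 we use randomized rounding. If $c\pm t\in[-b,b]$, define the grid
$$G(c,t)=\{(c+t\mathbb Z)\cap[-b,b]\}\cup\{-b,b\}.$$
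To round $x\in[-b,b]$ is to replace it by a random $\tilde x$, supported on the adjacent grid points, with $\tilde E\tilde x=x$. Grid points are left unchanged. Here $\tilde E$ refers to the rounding alone.

**Lemma A.6.** *Let $\partial_j^2F\ge-H_j$ on $\Omega$, with $H_j\ge0$. Round some coordinates $\theta_j$ of $\theta\in\Omega$ independently to grids $G(c_j,t)$, and put $\nu_j=\min(|\theta_j-c_j|/t,1)$. Then $\tilde\theta_j\ne c_j$ with probability at most $\nu_j$, and*
$$F(\theta)\le\tilde EF(\tilde\theta)+\frac{t^2}2\sum_jH_j\nu_j,$$
*where the sum is over the rounded coordinates.*

**Proof of Lemma A.6.** The probability bound and $\mathrm{Var}(\tilde\theta_j)\le t^2\nu_j$ follow from the definition. The function $F(\theta)+\sum_jH_j\theta_j^2/2$ is convex in each coordinate. Apply Jensen's inequality one coordinate at a time. ∎

**Proof of Theorem 3.** Since $\log p\le4k\log n$, the hypotheses of Theorem 1 hold with $C_0/(4k)$ in place of $C_0$. We use the lemmas with $d=q(\log n)^{3/2}$ and $\bar m=q$. Take $C_0$ so large that $\varepsilon\le\min(\kappa,1/8)$. As in (A.2), whp,
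$$\max_j\sum_iV_j(z_i)\le C(n+K). \tag{A.9}$$

Let $t=\sqrt{\log n/(n+K)}$, so that $1/n\le t\le\lambda$, and let $\mathcal G=G(0,t)^{p-q}$. At most $n^{Cm}$ points of $\mathcal G$ have exactly $m$ nonzero entries. We claim that, whp, for all $\alpha\in[-b,b]^q$ and all $\gamma\in\mathcal G$,
$$L(\alpha,\gamma)-nJ(\alpha)-Q(\hat\theta^o)\le Cm\log n+\frac n4J(\gamma), \tag{A.10}$$
where $m$ is the number of nonzero entries of $\gamma$. We also claim that the inequality is strict if $m=0$ and $\alpha\ne\hat\alpha$. Steps 1–4 prove this, and Step 5 removes the grid.

*Step 1: localization.* Put $\theta=(\alpha,\gamma)$ and $\psi(\theta)=\min(\|\theta-\theta^*\|^2,1)$. For fixed $\theta$,
$$E\exp[\{L(\theta)-L(\theta^*)\}/2]\le\exp\{-n\mathcal H(\theta)\}.$$
Use Markov's inequality and a union bound over $\alpha\in\prod_lG(\alpha_l^*,1/n)$ and $\gamma\in\mathcal G$. Whp, at all these points,
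$$L(\theta)-L(\theta^*)\le-2n\kappa\psi(\theta)+C(q+m)\log n. \tag{A.11}$$
Here we use A6′(ii) if $q+m\le n$; otherwise the last term absorbs $2n\kappa\psi$. Rounding a general $\alpha$ to its grid changes $\psi$ by at most $2\sqrt q/n$. By Lemma A.6 and (A.9), it costs at most $C(n+K)q/n^2\le Cq$ in $L$. So (A.11) holds for all $\alpha\in[-b,b]^q$.

Let $\alpha'$ be $\alpha^*$ or $\hat\alpha$. Whp, all its entries are at least $(C_0-1)\lambda$ in absolute value. Counting the entries with $|\alpha_l|<a\lambda$ gives, for large $C_0$,
$$J(\alpha')-J(\alpha)\le\frac{a+1}2\min\Big\{q\lambda^2,\frac{\|\alpha-\alpha'\|^2}{(C_0-1-a)^2}\Big\}\le\kappa\min\{1,\|\alpha-\alpha'\|^2\}. \tag{A.12}$$
Also $J(\hat\alpha)=J(\alpha^*)$, so $Q(\hat\theta^o)\ge Q(\theta^*)$. Hence the left side of (A.10) is at most $-n\kappa\psi(\theta)+C(q+m)\log n$.

This proves the claim if $m\ge q$, or if the last bound is negative. It remains to treat
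$$m<q,\qquad\|\theta-\theta^*\|^2\le Cq\log n/n.$$
In this case $\delta=\alpha-\alpha^*\in D$ and $\|\theta-\theta^*\|_1\le C\eta$, where $\eta=q\sqrt{\log n/n}$.

*Step 2: the relevant coordinates.* Let $T\subset\{q+1,\dots,p\}$ be the support of $\gamma$, and let $v$ be supported on $T^+$. For fixed $n$ and $w\to0$, the inequality $1-e^x\le-x$ and Conditions A2, A4 and A5 give
$$\kappa w^2\|v\|^2\le\mathcal H(\theta^*+wv)\le\tfrac12E\{\ell_1(\theta^*)-\ell_1(\theta^*+wv)\}=\tfrac14w^2v^TIv+O(|w|^3).$$
Therefore
$$v^TIv\ge4\kappa\|v\|^2. \tag{A.13}$$
Put $x=\alpha-\hat\alpha$. By Lemma A.3(i) and (A.12), whp,
$$L(\alpha,0)-nJ(\alpha)-Q(\hat\theta^o)\le-\frac n2x^TI_{11}x+\frac32n\kappa\|x\|^2. \tag{A.14}$$
By (A.13), this is negative if $x\ne0$, which settles $m=0$. Assume from now on that $m\ge1$.

*Step 3: the ordinary observations.* By Lemma A.2(i), for each $j$ at most $C$ observations have $W_{ij}>n^{11/20}$. Bound their scores by Lemma A.4 and the other scores by (A.4). Since $|\mathcal E_T|\le Cq$ and $q=o(n^{1/5})$, we get, uniformly in $T$ and $j\in T$,
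$$\sum_{i\in\mathcal E_T}|s_{ij}|\le o_p(n\lambda)+Cqn^{3/10}\sqrt{\log n}=o_p(n\lambda).$$
Integrate (A.7) along $\Delta=(\delta,w\gamma)$, $0\le w\le1$. Its right side is at most $C(n^{3/4}\eta+n\eta^2)=o(\sqrt n)$. Writing $\delta=\hat\delta+x$ and using Lemma A.3(iii), we obtain, whp,
$$\sum_{i\notin\mathcal E_T}\{\ell_i(\alpha,\gamma)-\ell_i(\alpha,0)\}\le2\varepsilon n\lambda\|\gamma\|_1-n\gamma^TI_{21}x-\frac n2\gamma^TI_{22}\gamma. \tag{A.15}$$
By (A.13) with $v=(x,\gamma)$, the right sides of (A.14) and (A.15) add up to at most
$$2n\sum_j(\varepsilon\lambda|\gamma_j|-\kappa\gamma_j^2)\le\frac n4J(\gamma). \tag{A.16}$$
Indeed, a summand is at most $J_\lambda(|\gamma_j|)/8$ if $|\gamma_j|\le\lambda$, and it is nonpositive otherwise.

*Step 4: the exceptional observations.* Consider triples $(\mathcal E,\tilde\alpha,\gamma)$ in which $\gamma\in\mathcal G$ has $m\ge1$ nonzero entries, $|\mathcal E|\le Cm$, and $\tilde\alpha\in\prod_lG(\alpha_l^*,\eta)$ differs from $\alpha^*$ in $m'$ entries. For given $m$ and $m'$, there are at most $n^{C(m+m')}$ such triples. By Lemma A.1(i), whp, all of them satisfy
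$$\sum_{i\in\mathcal E}\{\ell_i(\tilde\alpha,\gamma)-\ell_i(\theta^*)\}\le C(m+m')\log n,$$
simultaneously for all $m$ and $m'$. In particular, this holds for $\mathcal E=\mathcal E_T$.

Round $\alpha$ to this grid, and apply Lemma A.6 to $F=\sum_{i\in\mathcal E_T}\ell_i$. We have $\tilde Em'\le\sum_l\nu_l\le\|\delta\|_1/\eta\le C$. Also $\max_{i\le n,\,l\le q}V_l(z_i)=O_p(\sqrt{nq})$. The rounding cost is therefore at most
$$Cm\,\eta^2O_p(\sqrt{nq})=m\log n\cdot O_p(\sqrt{q^5/n}),$$
which is at most $m\log n$ whp. Finally, $\ell_i(\theta^*)-\ell_i(\alpha,0)\le\Gamma R\le\log n$. Hence
$$\sum_{i\in\mathcal E_T}\{\ell_i(\alpha,\gamma)-\ell_i(\alpha,0)\}\le Cm\log n.$$
Together with (A.14)–(A.16), this proves (A.10).

*Step 5: arbitrary points.* Let $(\alpha,\gamma)\in\Omega$, and round $\gamma$ to $\tilde\gamma\in\mathcal G$. Since $t\le\lambda$,
$$\nu:=\sum_j\min(|\gamma_j|/t,1)\le\frac{J(\gamma)}{\lambda t}.$$
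The expected number of nonzero entries of $\tilde\gamma$ is at most $\nu$. By Lemma A.6 and (A.9), the rounding costs at most $C\nu\log n$ in $L$. Rounding never reverses a sign and $J_\lambda$ is concave, so $\tilde EJ(\tilde\gamma)\le J(\gamma)$. Averaging (A.10) gives
$$Q(\alpha,\gamma)-Q(\hat\theta^o)\le C\nu\log n-\frac34nJ(\gamma)\le\Big\{\frac{C\sqrt{(n+K)\log n}}{n\lambda}-\frac34\Big\}nJ(\gamma).$$
By (A.1), the first term in braces is at most $C/\sqrt{C_0}+o(1)$. For large $C_0$, the right side is thus negative whenever $\gamma\ne0$. The case $\gamma=0$ is the strict form of (A.10). Since $\hat\theta^o\in\Omega$ whp, the theorem follows. ∎

**Proof of Remark 2.** Let the eigenvalues of $-\nabla^2L$ be at least $2nM$ on the convex set of A6. Taylor's formula, (A.8) and the first inequality in (A.12) give, whp, for all $\theta=(\alpha,\gamma)$ in that set,
$$\frac{Q(\theta)-Q(\hat\theta^o)}n\le\sum_j\{2\varepsilon\lambda|\gamma_j|-M\gamma_j^2-J_\lambda(|\gamma_j|)\}-\Big\{M-\frac{a+1}{2(C_0-1-a)^2}\Big\}\|\alpha-\hat\alpha\|^2.$$
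Take $C_0$ so large that $2\varepsilon<\min(1,M)$ and the last factor in braces is positive. The right side is then negative unless $\theta=\hat\theta^o$. ∎
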